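\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\divergence}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ad}{Ad}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{Existence of trajectories for equations of arbitrary order and the direction of the flow in mass transportation}
\author{Claude}
\date{Autonomous unpublished manuscript}

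\begin{document}
\maketitle
\begin{abstract}
We show that a linear differential operator that annihilates constants, whatever its order and the sign of its coefficients, becomes a vector field once each point is replaced by a sequence of increasingly accurate Gaussian measurements of it.

We use this to prove a superposition principle for equations of arbitrary order $k$. Every probability solution with integrable coefficients is the family of marginals of a continuous process, whose paths are obtained from an explicit system of ordinary differential equations and have finite $q$-variation for all $q>k$. The threshold $k$ is optimal. We also realize distributional fluxes in the continuity equation as mean currents of random geometric rough paths. This applies to every weakly $C^1$ family of fully supported probabilities on a compact, connected manifold.
\end{abstract}
\tableofcontents

\section{Introduction}
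\label{sec:intro}
A family $(\mu_t)_t$ of probabilities is weakly differentiable if $t\mapsto\int\phi\,d\mu_t$ is differentiable for each test function $\phi$. R\'ios-Zertuche \cite{rz} showed that the derivative can then be a distribution of any order, so that there need not be a velocity field. That paper proposes to describe the direction of the flow by a family of smooth vector fields, one for each scale, as in Colombeau's theory, and it asks how much of the theory of mass transportation survives. A basic structural result of that theory is the superposition principle, according to which the mass is carried by particles that follow the flow. We extend this principle to every order, in two steps.

The first step, taken in Section \ref{sec:general}, is a general identity. Replace a point $x\in\R^d$ by the sequence $y_j=x+2^{-j}\xi_j$, where $\xi_0,\xi_1,\dots$ are independent standard Gaussian vectors. Theorem \ref{thm:identity} states that \emph{after averaging over the $\xi_j$, a derivative of order $k$ in $x$ acts as a vector field on the space of sequences, and the $j$-th component of this field has size $2^{j(k-1)}$.} The identity also holds on free nilpotent groups, which is what gives access to rough paths.

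The second step is the application to families of probabilities. In Section \ref{sec:characterization} we consider the equation
\[\frac{d\mu_t}{dt}=L_t^*\mu_t,\qquad L_t=\sum_{1\leq|w|\leq k}a^w(t,x)\,\partial_w,\]
assuming only that the coefficients are integrable with respect to $d\mu_t\,dt$. Theorem \ref{thm:superposition} states that \emph{$(\mu_t)_t$ solves this equation if, and only if, the corresponding laws on sequences are carried by solutions of an explicit system of ordinary differential equations. The limits of these solutions are continuous paths with marginals $\mu_t$ and with modulus of continuity $A^{1/k}(\log\frac1A)^{1-1/k}$, where $A$ is the integral of $|a|$ along the path.} For $k=1$ this is the classical principle, and for $k=2$ the modulus is L\'evy's. In Section \ref{sec:examples} we check that Brownian motion solves the system associated to the heat equation, and that the exponent $1/k$ cannot be improved by any choice of process.

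In Section \ref{sec:masstransport} we turn to the continuity equation
\[\frac{d\mu_t}{dt}+\divergence J_t=0\]
with a flux $J_t$ that is a distribution of order $k-1$. We assume either that $J_t$ has coefficients integrable against $\mu_t$, or that $\mu_t$ has full support, in which case $J_t$ may be singular with respect to it. Theorem \ref{thm:rough} states that \emph{the equation holds if, and only if, there is a random geometric rough path, of finite $q$-variation for all $q>k$, whose marginals are $\mu_t$ and whose mean current is $J_t$.} Corollary \ref{cor:weak} deduces that every weakly $C^1$ family of fully supported probabilities on a compact, connected manifold is carried by continuous paths of finite $q$-variation for some $q$. We do not use the description of the possible derivatives given in \cite{rz}; Remark \ref{rmk:criterion} shows that it needs a correction, and supplies one.

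The superposition principle was known for first-order equations \cite{smirnov,ags,at,st}, also with singular flux \cite{ars}, for second-order equations with nonnegative diffusion matrix \cite{figalli,trevisan,brs}, and for L\'evy-type operators \cite{rxz}. Beyond first order, these results rest on the positive maximum principle, which excludes indefinite diffusion matrices and all derivatives of order greater than two \cite{courrege}. Equations with these features can nevertheless have positive solutions, as the Husimi functions of quantum mechanics show \cite{tf}. The classical probabilistic representations of higher-order equations use signed measures on paths \cite{hochberg} or complex-valued processes \cite{funaki}. Without an equation, Blumenthal and Corson \cite{bc} obtained continuous paths for continuous families of fully supported measures, with no quantitative regularity. Abedi \cite{abedi} lifted fractional Sobolev curves in Wasserstein space that admit simultaneous optimal couplings, and showed that otherwise the regularity may not pass to any continuous lift. Our proofs rely on the first-order principle in $\R^\N$ of Ambrosio and Trevisan \cite{at}. Theorem \ref{thm:identity} is an intertwining relation in the spirit of \cite{rp}, and the integration by parts in Lemma \ref{lem:parts} is of the kind used in \cite{dm}.

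\section{Differential operators as vector fields}
\label{sec:general}
A \emph{word} is a finite string $w=w_1\dots w_m$ of letters in $\{1,\dots,d\}$, and $|w|=m$ is its length. We write $\N=\{0,1,\dots\}$.

Fix $N\geq1$ and let $G$ be the free nilpotent group of step $N$ over $\R^d$. Sections \ref{sec:characterization} and \ref{sec:examples} only use $N=1$, where $G=(\R^d,+)$ and all the notation below has its usual meaning. We recall some standard facts; see \cite[Chapter 7]{fv}. The group $G$ lies in the tensor algebra truncated at degree $N$, so each $g\in G$ has coordinates $g^w$, $|w|\leq N$, with $g^\emptyset=1$. The projection $\Pi g=(g^1,\dots,g^d)$ is a homomorphism onto $\R^d$, and the symmetric part of the degree $m$ component of $g$ is $(\Pi g)^{\otimes m}/m!$. The dilations $(\lambda_\varepsilon g)^w=\varepsilon^{|w|}g^w$ are automorphisms. We denote by
\[\partial_i\phi(g)=\left.\frac{d}{ds}\right|_{s=0}\phi(g\exp(se_i))\]
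the basic left-invariant vector fields, and we set $\partial_w=\partial_{w_1}\cdots\partial_{w_m}$ and $\nabla=(\partial_1,\dots,\partial_d)$. On functions of $\Pi g$ these are the ordinary derivatives.

We use exponential coordinates on $G$, with respect to a basis consisting of $e_1,\dots,e_d$ and of iterated brackets. The group law is then polynomial and Lebesgue measure is bi-invariant. Let $\psi$ be the standard Gaussian density in these coordinates, and let $\xi=(\xi_j)_{j\in\N}$ be independent random elements of $G$ with density $\psi$. For $y\in G^\N$ we define
\[y\star\xi=\big(y_j\,\lambda_{2^{-j}}\xi_j\big)_{j\in\N},\]
and we identify a point $x\in G$ with the constant sequence $(x,x,\dots)$.

A function on $G$ or on $G^\N$ is \emph{tame} if it is smooth, depends on finitely many variables, and all its derivatives have polynomial growth. We write $\partial^{(j)}_w$ and $\nabla_j$ for derivatives in the variable $y_j$. Constants denoted by $C$ or $C_p$ never depend on $j$.

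\begin{thm}\label{thm:identity}
For each nonempty word $w$ there are $\R^d$-valued polynomials $H^w_j=H^w_j(\xi_0,\dots,\xi_j)$, $j\in\N$, such that, for every tame function $F$ on $G^\N$, the function $f(x)=\E F(x\star\xi)$ satisfies
\begin{equation}\label{eq:identity}
 \partial_wf(x)=\sum_{j\geq0}\E\big[\nabla_jF(x\star\xi)\cdot H^w_j\big],\qquad x\in G.
\end{equation}
For all $p<\infty$ we have $\|H^w_j\|_{L^p}\leq C_p2^{j(|w|-1)}$. If $N=1$, then also
\begin{equation}\label{eq:pointwise}
 |H^w_j|\leq C\,2^{j(|w|-1)}\Big(1+\max_{n\leq j}|\xi_n|\Big)^{|w|-1}.
\end{equation}
\end{thm}

The case of a single variable is the following lemma, whose proof comes after that of the theorem.

\begin{lem}\label{lem:parts}
For each nonempty word $w$ there are polynomials $S_w\colon G\to\R$ and $R_w\colon G\to\R^d$ such that, for all tame $\phi$ and all $\varepsilon>0$, the function $\phi_\varepsilon(y)=\E\,\phi(y\,\lambda_\varepsilon\xi_0)$ satisfies
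\[\partial_w\phi_\varepsilon(y)=\varepsilon^{-|w|}\,\E\big[\phi(y\,\lambda_\varepsilon\xi_0)S_w(\xi_0)\big]=\varepsilon^{1-|w|}\,\E\big[\nabla\phi(y\,\lambda_\varepsilon\xi_0)\cdot R_w(\xi_0)\big].\]
In particular $\E S_w(\xi_0)=0$. We set $S_\emptyset=1$. If $N=1$, one can take the Hermite polynomials $S_w=(-1)^{|w|}\partial_w\psi/\psi$ and $R_{wi}=S_we_i$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:identity}]
Let $\Phi(y)=\E F(y\star\xi)$ for $y\in G^\N$, let $m=|w|$, and define
\[D^w_j=\Big(\sum_{n\leq j}\partial^{(n)}_{w_1}\Big)\cdots\Big(\sum_{n\leq j}\partial^{(n)}_{w_m}\Big),\qquad D^w_{-1}=0.\]
By the chain rule, $\partial_wf(x)=D^w_j\Phi(x,x,\dots)$ for all large $j$.

For $\ell\in\N^m$, put $|\ell|=\ell_1+\dots+\ell_m$, and let $w[\ell,n]$ be the subword of $w$ formed by the letters in the positions at which $\ell$ takes the value $n$. Derivatives in different variables commute, so
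\[D^w_j=\sum_{\max\ell\leq j}\ \prod_{n\leq j}\partial^{(n)}_{w[\ell,n]}.\]
The difference $D^w_j-D^w_{j-1}$ consists of the terms with $\max\ell=j$, for which the word $w[\ell,j]$ is nonempty. To each of these terms we apply the second formula of Lemma \ref{lem:parts} in the variable $y_j$, and the first one in the variables $y_n$ with $n<j$. This gives, for every $y\in G^\N$,
\begin{equation}\label{eq:H}
 (D^w_j-D^w_{j-1})\Phi(y)=\E\big[\nabla_jF(y\star\xi)\cdot H^w_j\big],
\end{equation}
where
\begin{equation}\label{eq:defH}
 H^w_j=\sum_{\max\ell=j}2^{|\ell|-j}R_{w[\ell,j]}(\xi_j)\prod_{n<j}S_{w[\ell,n]}(\xi_n).
\end{equation}
Summing \eqref{eq:H} over $j$ proves \eqref{eq:identity}. Each product in \eqref{eq:defH} has at most $m$ nontrivial factors, taken from a finite list of polynomials, and if $N=1$ it has degree $m-1$. The bounds follow, since $\sum_{\max\ell\leq j}2^{|\ell|}\leq2^{(j+1)m}$.
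\end{proof}

In Section \ref{sec:masstransport} we will need a companion to \eqref{eq:H}. Using the first formula of Lemma \ref{lem:parts} in the variables $y_0,\dots,y_j$ and the second one in $y_l$, we get
\begin{equation}\label{eq:K}
 \partial^{(l)}_iD^w_j\Phi(y)=\E\big[\nabla_lF(y\star\xi)\cdot R_i(\xi_l)\,K^w_j\big]\qquad\textrm{for }l>j,
\end{equation}
where $K^w_j=\sum_{\max\ell\leq j}2^{|\ell|}\prod_{n\leq j}S_{w[\ell,n]}(\xi_n)$. The variable $K^w_j$ depends only on $\xi_0,\dots,\xi_j$, has mean zero, and satisfies $\|K^w_j\|_{L^p}\leq C_p2^{j|w|}$.

\begin{proof}[Proof of Lemma \ref{lem:parts}]
Replacing $\phi$ by $\phi\circ\lambda_\varepsilon$, we may assume that $\varepsilon=1$. Let $\mathcal H$ be the space of polynomial multiples of $\psi$; it is stable under differential operators with polynomial coefficients. For $h\in\mathcal H$, let $T_h\phi(y)=\int\phi(yg)h(g)\,dg$. The substitution $g\mapsto\exp(-se_i)g$ shows that
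\[\partial_iT_h\phi=T_{h_i}\phi,\qquad h_i(g)=\left.\frac d{ds}\right|_{s=0}h(\exp(-se_i)g),\]
and $h_i\in\mathcal H$. Iterating this from $h=\psi$ gives $S_w$. The choice $\phi=1$ shows that $S_w$ has mean zero.

On the other hand, $y\exp(se_i)g=yg\exp(s\Ad_{g^{-1}}e_i)$, and $\Ad_{g^{-1}}e_i$ is a combination of $e_1,\dots,e_d$ and their iterated brackets, with coefficients that are polynomials in $g$. Hence $\partial_iT_h\phi$ is also a finite sum of terms $T_{h'}(\partial_u\partial_n\phi)$, where $h'\in\mathcal H$, $u$ is a word and $n$ is a letter. Left-invariant fields are skew-adjoint for Lebesgue measure, so each such term equals $T_{h''}(\partial_n\phi)$ with $h''\in\mathcal H$ independent of $\phi$. We obtain $R_w$ by applying this with $i=w_1$ and $h=S_{w_2\dots w_m}\psi$. For $N=1$, the stated formulas follow from ordinary integration by parts.
\end{proof}

\section{Families of probabilities}
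\label{sec:families}
\subsection{Characterization}
\label{sec:characterization}

Here we take $N=1$ and deduce the superposition principle from Theorem \ref{thm:identity}. Throughout, $(\mu_t)_{t\in[0,1]}$ is a narrowly continuous family of probabilities on $\R^d$, $k\geq1$ is an integer, and sums over $w$ run over the words with $1\leq|w|\leq k$. The $q$-variation of a path $X$ in a metric space is the supremum of $(\sum_n\dist(X(t_n),X(t_{n+1}))^q)^{1/q}$ over all finite increasing sequences of times.

\begin{thm}\label{thm:superposition}
Let $L_t=\sum_wa^w(t,x)\partial_w$ have real Borel coefficients, put $|a|=\sum_w|a^w|$, and assume that $\int_0^1\!\int|a|\,d\mu_t\,dt<\infty$. The following are equivalent.
\begin{enumerate}
\item[(i)] For all $\phi\in C^\infty_c(\R^d)$ and $s<t$,
\[\int\phi\,d\mu_t-\int\phi\,d\mu_s=\int_s^t\!\!\int L_\tau\phi\,d\mu_\tau\,d\tau.\]
\item[(ii)] There are a random continuous path $X$ and random absolutely continuous paths $Y_0,Y_1,\dots$ in $\R^d$ with these properties. For each $t$, $X(t)$ has law $\mu_t$, and the vectors $\xi_j(t)=2^j(Y_j(t)-X(t))$ are standard Gaussian, independent of each other and of $X(t)$. Almost surely, for almost every $t$,
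\begin{equation}\label{eq:ode}
 \dot Y_j(t)=\sum_wa^w(t,X(t))\,H^w_j(\xi_0(t),\dots,\xi_j(t)),\qquad j\in\N.
\end{equation}
\end{enumerate}
For any process as in (ii), almost surely $Y_j\to X$ uniformly, and there is a random $A_0\in(0,1)$ such that
\begin{equation}\label{eq:modulus}
 |X(t)-X(s)|\leq C_{d,k}\,A^{1/k}\Big(\log\frac1A\Big)^{1-1/k},\qquad A=\int_s^t|a(\tau,X(\tau))|\,d\tau,
\end{equation}
for all $s<t$ with $A\leq A_0$; the right-hand side is read as $0$ if $A=0$. In particular, $X$ has finite $q$-variation for every $q>k$.
\end{thm}

Since $X=\lim_jY_j$, the equations \eqref{eq:ode} form a closed system for the paths $Y_j$. This system depends on $L_t$ but not on the solution $\mu_t$.

The proof uses the following result \cite[Theorem 7.1]{at}. It is stated there with test functions of class $C^1_b$, which gives an equivalent hypothesis by truncation and mollification.

\begin{thm}[Ambrosio--Trevisan]\label{thm:at}
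Let $(\nu_t)_{t\in[0,1]}$ be a narrowly continuous family of probabilities on $\R^\N$, and let $b=(b^n)_n\colon[0,1]\times\R^\N\to\R^\N$ be Borel, with $\int_0^1\!\int|b^n|\,d\nu_t\,dt<\infty$ for each $n$. Assume that
\[\int F\,d\nu_t-\int F\,d\nu_s=\int_s^t\!\!\int\sum_nb^n\frac{\partial F}{\partial x_n}\,d\nu_\tau\,d\tau\]
for all $s<t$ and all $C^\infty_c$ functions $F$ of finitely many coordinates. Then there is a random path in $\R^\N$, with absolutely continuous coordinates, that has law $\nu_t$ at each time $t$ and is almost surely an integral curve of $b$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:superposition}]
Assume (ii). By \eqref{eq:ode} and Theorem \ref{thm:identity}, applied to $F(y)=\phi(y_j)$,
\[\E\,\phi(Y_j(t))-\E\,\phi(Y_j(s))=\int_s^t\!\!\int L_\tau\phi_{2^{-j}}\,d\mu_\tau\,d\tau.\]
Letting $j\to\infty$ gives (i).

Now assume (i). By truncation, (i) holds for all smooth $\phi$ that are bounded together with their derivatives. Let $\hat\mu_t$ be the law on $(\R^d)^\N$ of $x\star\xi$, where $x$ has law $\mu_t$ and is independent of $\xi$. Almost surely $x=\lim_jy_j$ and $\xi_j=2^j(y_j-x)$ can be recovered from $y=x\star\xi$. Therefore
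\[v_j(t,y)=\sum_wa^w(t,x)H^w_j(\xi_0,\dots,\xi_j),\]
extended by zero to nonconvergent sequences, defines a Borel vector field whose components are integrable for $d\hat\mu_t\,dt$. Let $F$ be a test function as in Theorem \ref{thm:at} and let $f(x)=\E F(x\star\xi)$. Then $\int F\,d\hat\mu_t=\int f\,d\mu_t$, while by \eqref{eq:identity}
\[\int L_tf\,d\mu_t=\int\sum_j\nabla_jF\cdot v_j\,d\hat\mu_t\quad\textrm{for almost every }t.\]
So (i) for $f$ is the hypothesis of Theorem \ref{thm:at} for $F$. We obtain a random integral curve $(Y_j)_j$ of $(v_j)_j$ with marginals $\hat\mu_t$. To prove (ii), it remains to show that the $Y_j$ converge uniformly and to call the limit $X$. The estimates that follow use only the marginals and the equation, so they apply to any process as in (ii).

Let $\theta_j(t)=2^j|Y_j(t)-Y_{j+1}(t)|$. For fixed $t$, this is the norm of the Gaussian vector $\xi_j-\frac12\xi_{j+1}$, whose covariance is $\frac54I$, so $\theta_je^{\theta_j^2/10}$ is square integrable. By the independence of $x$ and $\xi$, the Cauchy--Schwarz inequality, and the $L^2$ bound on $H^w_j$,
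\[\E\sup_te^{\theta_j^2/10}\leq\E\,e^{\theta_j(0)^2/10}+2^j\,\E\int_0^1\theta_je^{\theta_j^2/10}\big(|\dot Y_j|+|\dot Y_{j+1}|\big)dt\leq C2^{jk}.\]
Thus $Z=\log\sum_j2^{-j(k+1)}\sup_te^{\theta_j^2/10}$ is nonnegative and almost surely finite. From here on, constants depend only on $d$ and $k$. We have $\sup_t\theta_j^2\leq C(Z+j)$. Hence the $Y_j$ converge uniformly to a continuous path $X$, and
\[\sup_t|\xi_j(t)|\leq\sum_{n\geq j}2^{j-n}\sup_t\theta_n\leq C(1+Z+j)^{1/2}.\]
Insert this in \eqref{eq:ode} by means of \eqref{eq:pointwise}. For all $j$ and all $s<t$ we get
\begin{equation}\label{eq:twoterms}
 |X(t)-X(s)|\leq C2^{-j}(1+Z+j)^{\frac12}+C2^{j(k-1)}(1+Z+j)^{\frac{k-1}2}A.
\end{equation}

If $k=1$ or $A=0$, then \eqref{eq:modulus} follows by letting $j\to\infty$. Otherwise put $B=\log(1/A)$, and choose $A_0$ so that $A\leq A_0$ implies $B\geq1+Z$ and $AB^{(k-2)/2}\leq1$. Take the largest $j\geq0$ with $2^{jk}AB^{(k-2)/2}\leq1$. Then $j\leq B$, so $1+Z+j\leq2B$, and both terms in \eqref{eq:twoterms} are at most
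\[C2^{-j}B^{1/2}\leq 2CA^{1/k}B^{\frac{k-2}{2k}+\frac12}=2CA^{1/k}B^{1-1/k}.\]
This proves \eqref{eq:modulus}.

Finally, $A$ is additive over adjacent intervals, and its value $A_1$ on $[0,1]$ has finite expectation. In any partition, at most $A_1/A_0$ intervals have $A>A_0$. On the others, $|X(t)-X(s)|^q\leq C_qA$ if $q>k$. As $X$ is bounded, its $q$-variation is finite.
\end{proof}

\subsection{Examples and remarks}
\label{sec:examples}

\begin{rmk}\label{rmk:local}
For a single letter $i$ we have $H^i_j=e_i$. So on any time interval during which the coefficients of order two and higher vanish along a path, all the $Y_j$ have the same velocity, and the path solves $\dot X=\sum_ia^i(t,X)e_i$. For $k=1$ we recover the classical superposition principle.

If the coefficients are bounded, the paths are H\"older continuous of every exponent less than $1/k$. Comparing $X$ with $Y_j$, where $2^{-jk}$ is of the order of $|t-s|$, also gives $\|X(t)-X(s)\|_{L^p}\leq C_p|t-s|^{1/k}$ for all $p<\infty$.

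We do not claim that the process is unique or Markovian. In particular, for second-order operators with nonnegative diffusion matrix, our conclusion is different from the solvability of the martingale problem obtained in \cite{figalli,trevisan}. The next example shows how the two are related in the simplest case.
\end{rmk}

\begin{example}\label{ex:brownian}
\emph{Brownian motion solves the system associated to the heat equation.} For $d=1$ and $L=\partial^2$, the system \eqref{eq:ode} is
\[\dot Y_j=4^j(Y_j-X)+2\sum_{n<j}4^n(Y_n-X).\]
Let $X(t)=X(0)+\sqrt2\,W(t)$ for $t\geq0$, where $W$ is a standard Brownian motion independent of $X(0)$. Consider the first $m$ equations. Let $c$ be the column vector $(2^j)_{j<m}$, and let $M$ be the lower triangular matrix with $M+M^\top=2cc^\top$. In terms of $\xi=(\xi_j)_{j<m}$ the equations read $d\xi=M\xi\,dt-c\,dX$, and they are solved by
\[\xi(t)=\int_t^\infty e^{-(\tau-t)M}c\,dX(\tau).\]
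This Gaussian vector is independent of $X(t)$, and its covariance is
\[\int_0^\infty e^{-\tau M}(M+M^\top)e^{-\tau M^\top}d\tau=I.\]
Since $M$ is triangular, the solutions for different $m$ are consistent, so (ii) holds. Here the auxiliary variables are averages of the future increments of the path. By L\'evy's theorem, the logarithm in \eqref{eq:modulus} is sharp for $k=2$.
\end{example}

\begin{example}\label{ex:sharp}
\emph{The threshold $k$ is optimal, even for bounded coefficients and $d=1$.} Let $k\geq2$. Take a nonzero $h\in C^\infty_c((0,1))$ with $|h^{(k)}|\leq\frac12$, and extend it periodically. For $n\geq1$ and $t\in[2^{-n},2^{1-n}]$, put $M=2^{n^2}$ and let $\mu_t$ have density
\[\rho(t,x)=1+\sin(\pi M^kt)\,h^{(k)}(Mx),\qquad0\leq x\leq1.\]
Let $\mu_0$ be uniform on $[0,1]$. This family satisfies (i) for $L_t=a\,\partial^k$, with the bounded coefficient $a=(-1)^k\pi\cos(\pi M^kt)\,h(Mx)/\rho$.

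Let $X$ be \emph{any} process with these marginals, let $1\leq q<k$, and let $V$ be the $q$-variation of $X$ over rational times. Let $t_0<\dots<t_m$ be the times in $[2^{-n},2^{1-n}]$ at which the sine equals $\pm1$, so that $m=2^{-n}M^k-1$. For $\phi(x)=h^{(k)}(Mx)$, the numbers $\E\,\phi(X(t_i))$ alternate between $\pm\gamma$, where $\gamma=\int_0^1(h^{(k)})^2dx$. By H\"older's inequality,
\[2\gamma\leq\E\,\frac1m\sum_{i<m}|\phi(X(t_{i+1}))-\phi(X(t_i))|\leq\E\min\{1,\,CMm^{-1/q}V\}.\]
Since $Mm^{-1/q}\to0$ as $n\to\infty$, we have $V=\infty$ with probability at least $2\gamma$. We do not know whether, for $k\geq2$, a solution can always be represented by some process of finite $k$-variation.
\end{example}

\subsection{Mass transportation}
\label{sec:masstransport}
\paragraph{Motivation.}
Consider the continuity equation
\begin{equation}\label{eq:continuity}
 \int\phi\,d\mu_t-\int\phi\,d\mu_s=\int_s^t\langle J_\tau,d\phi\rangle\,d\tau,\qquad\phi\in C^\infty_c(\R^d),\ s<t.
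\end{equation}
In the classical case $J_t=v_t\mu_t$, the particles account for the flux as well as for the marginals: the mean of their line integrals of a 1-form $\omega$ is $\int\langle J_t,\omega\rangle\,dt$. We would like the same to hold when $J_t$ is a distribution. For this, line integrals have to make sense along paths of finite $q$-variation with $q$ large, and that is what Lyons' rough paths provide \cite{lyons}. We would also like to treat families such as those in \cite[Section 3.2]{rz}, whose derivatives live on sets that carry no mass.

For a 1-form $\omega=\sum_i\omega_i\,dx^i$ with coefficients in $C_c^\infty(\R^d)$, a word $u$, and a letter $i$, write $\omega_{ui}=\partial_u\omega_i$. We consider fluxes of the form
\begin{equation}\label{eq:flux}
 \langle J_t,\omega\rangle=\sum_w\int\omega_w\,d\sigma^w_t,\qquad\sum_w\int_0^1|\sigma^w_t|(\R^d)\,dt<\infty,
\end{equation}
where the $\sigma^w_t$ are signed measures that depend on $t$ in a Borel way. Every compactly supported vector distribution of order at most $k-1$ can be written as such a sum. Equation (i) of Theorem \ref{thm:superposition} is \eqref{eq:continuity} with $\sigma^w_t=a^w\mu_t$.

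From now on $G$ has step $N=k$. We use the following facts from \cite[Chapters 7--10]{fv}. An absolutely continuous path $Y$ in $\R^d$ has a \emph{horizontal lift} $\bY$ to $G$, determined by an initial point over $Y(0)$ and by $\dot\bY=\bY\otimes\dot Y$. The Carnot--Carath\'eodory norm satisfies $\|\lambda_\varepsilon g\|=\varepsilon\|g\|$ and $|g^w|\leq\|g\|^{|w|}$, and it has polynomial growth. The distance $\dist(g,g')=\|g^{-1}g'\|$ is complete, and $\dist(\bY(s),\bY(t))\leq\int_s^t|\dot Y|$. Let $k<q<k+1$. If horizontal lifts $\bY_j$ converge uniformly to $\bX$ and have uniformly bounded $q'$-variation for some $q'<q$, then they converge in $q$-variation, which means that $\bX$ is a \emph{geometric $q$-rough path}. The line integrals $\int_s^t\omega(Y_j)\cdot dY_j$ then converge to the rough integral $\int_s^t\omega\,d\bX$, which depends only on $\bX$.

\begin{thm}\label{thm:rough}
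Let $J_t$ be as in \eqref{eq:flux}, and assume one of the following.
\begin{enumerate}
\item[(a)] For almost every $t$, all the $\sigma^w_t$ are absolutely continuous with respect to $\mu_t$.
\item[(b)] There is a set $P\subseteq\R^d$, either closed and convex or a compact, connected submanifold, such that $\supp\sigma^w_t\subseteq P=\supp\mu_t$ for all $w$ and almost every $t$.
\end{enumerate}
Then \eqref{eq:continuity} holds if, and only if, there is a random continuous path $\bX$ in $G$ that is almost surely a geometric $q$-rough path for all $q\in(k,k+1)$, such that $\Pi\bX(t)$ has law $\mu_t$ for every $t$, and such that, for all $\omega$ and all $s<t$, the rough integral is integrable and
\begin{equation}\label{eq:current}
 \E\int_s^t\omega\,d\bX=\int_s^t\langle J_\tau,\omega\rangle\,d\tau.
\end{equation}
\end{thm}

\begin{coro}\label{cor:weak}
Let $P$ be a compact, connected manifold without boundary, and let $(\mu_t)_{t\in[0,1]}$ be probabilities on $P$, of full support for almost every $t$. Assume that $t\mapsto\int\phi\,d\mu_t$ is $C^1$, or merely Lipschitz, for each $\phi\in C^\infty(P)$. Then there are $k\geq1$ and $C$ such that
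\begin{equation}\label{eq:order}
 \Big|\int\phi\,d\mu_t-\int\phi\,d\mu_s\Big|\leq C|t-s|\,\|\phi\|_{C^k(P)}.
\end{equation}
For any such $k$, the $\mu_t$ are the marginals of a process in $P$ whose paths are continuous and have finite $q$-variation for all $q>k$.
\end{coro}
\begin{proof}
The Banach--Steinhaus theorem, applied to the difference quotients, gives \eqref{eq:order}. Embed $P$ in $\R^d$. For $\phi\in C^\infty_c(\R^d)$, let $T\phi=(\partial_w\phi|_P)_w$, an element of the separable Banach space $\mathcal B=\prod_wC(P)$. Constants do not affect the left-hand side of \eqref{eq:order} and $P$ is connected, so that side is at most $C'|t-s|\,\|T\phi\|$. Hence
\[\sum_n\chi_{[s_n,t_n)}T\phi_n\longmapsto\sum_n\int\phi_n\,d(\mu_{t_n}-\mu_{s_n})\]
is a well-defined, bounded functional on a subspace of $L^1([0,1];\mathcal B)$. A Hahn--Banach extension is represented by a bounded, weak* measurable family of measures $\sigma^w_t$ on $P$. These satisfy \eqref{eq:continuity} and (b), so Theorem \ref{thm:rough} applies. The path $\Pi\bX$ is continuous and almost surely lies in $P$ at all rational times, hence at all times.
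\end{proof}

\paragraph{Construction.}
The measures $\mu_t$ live on $\R^d$ and not on $G$, so we record only relative positions in $G$. Let $\Omega=\R^d\times G^\N$, and define $\kappa\colon G^\N\to\Omega$ by
\[\kappa(y)=(\Pi y_0,g_0,g_1,\dots),\qquad g_j=y_j^{-1}y_{j+1}.\]
The quantities $\Pi y_j$ and $\theta_j=2^j\|g_j\|$ are functions on $\Omega$; we set $\theta_{-1}=0$. The fields $\partial^{(j)}_i$ descend to $\Omega$. Indeed, the flow of $\partial_i^{(j)}$ sends $g_j$ to $\exp(-se_i)g_j$ and $g_{j-1}$ to $g_{j-1}\exp(se_i)$; for $j=0$, the latter is replaced by the translation of $\Pi y_0$ by $se_i$. The coefficients of this field are therefore bounded by a polynomial in $\theta_{j-1}+\theta_j$.

For $\bx\in G$, the point $\kappa(\bx\star\xi)$ depends on $\bx$ only through its first entry $\Pi\bx+\Pi\xi_0$. Let $\Gamma_x$ be its law, where $x=\Pi\bx$, and let $\hat\mu_t=\int\Gamma_x\,d\mu_t(x)$.

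Given $\omega$, define $Q(x,g)=\sum_w\omega_w(x)g^w$ on $\R^d\times G$. The field $\partial_i$ sends $g^{ui}$ to $g^u$ and annihilates the other coordinates. So, taking derivatives in $g$ and writing $\mathbf 1$ for the identity of $G$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\begin{gathered}
 \partial_iQ(x,g)=\sum_{|u|<k}\partial_u\omega_i(x)\,g^u=\omega_i(x+\Pi g)+O(\|g\|^k),\\
 \partial_wQ(x,\mathbf 1)=\omega_w(x),
\end{gathered}
\end{equation}
uniformly in $x$ and $g$.

The next lemma says that on $\Omega$ the flow has a velocity field in the ordinary sense. We prove it after deducing the theorem.

\begin{lem}\label{lem:velocity}
Assume \eqref{eq:continuity} and either (a) or (b). Then there are Borel maps $v_j\colon[0,1]\times\Omega\to\R^d$, $j\in\N$, such that
\begin{gather}
 \int_0^1\!\!\int|v_j|\,(1+\theta_{j-1}+\theta_j)^p\,d\hat\mu_t\,dt\leq C_p2^{j(k-1)},\label{eq:v1}\\
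 \int F\,d\hat\mu_t-\int F\,d\hat\mu_s=\int_s^t\!\!\int\sum_j\nabla_jF\cdot v_j\,d\hat\mu_\tau\,d\tau,\label{eq:v2}\\
 \lim_{j\to\infty}\int_s^t\!\!\int\omega(\Pi y_j)\cdot v_j\,d\hat\mu_\tau\,d\tau=\int_s^t\langle J_\tau,\omega\rangle\,d\tau,\label{eq:v3}
\end{gather}
for all $p<\infty$, all $s<t$, all $\omega$, and all $F\in C^\infty_c(\R^d\times G^n)$, $n\in\N$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
If $\bX$ exists, then \eqref{eq:continuity} is the case $\omega=d\phi$ of \eqref{eq:current}, because geometric rough paths obey the chain rule.

Conversely, assume \eqref{eq:continuity}. By \eqref{eq:v1} and \eqref{eq:v2}, Theorem \ref{thm:at} applies to $\hat\mu_t$ on $\Omega\cong\R^\N$. It gives a process $(Y_0,g_0,g_1,\dots)$ with marginals $\hat\mu_t$ such that
\[\dot Y_0=v_0,\qquad\dot g_j=g_j\otimes v_{j+1}-v_j\otimes g_j.\]
Let $\bY_0$ be the horizontal lift of $Y_0$ that starts at $\exp Y_0(0)$, and let $\bY_{j+1}=\bY_jg_j$. By induction $\dot\bY_j=\bY_j\otimes v_j$, so $\bY_j$ is a horizontal lift of $Y_j=\Pi\bY_j$, and $\dot Y_j=v_j$.

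We first prove convergence. Since $\theta_j=2^j\dist(\bY_j,\bY_{j+1})$, the bound \eqref{eq:v1} gives, for $p\geq1$,
\[\E\sup_t\theta_j^p\leq\E\,\theta_j(0)^p+p2^j\,\E\int_0^1\theta_j^{p-1}(|v_j|+|v_{j+1}|)\,dt\leq C_p2^{jk}.\]
It also gives $\E\int_0^1|v_j|\,dt\leq C2^{j(k-1)}$. Fix $0<\alpha<1$ and take $p>k/\alpha$. By the Borel--Cantelli lemma, there is almost surely a finite $M$ such that, with $\rho_j=M2^{-j(1-\alpha)}$,
\[\sup_t\dist(\bY_j,\bY_n)\leq\rho_j\quad\textrm{for }n\geq j,\qquad\int_0^1|v_j|\,dt\leq2^{jk}\rho_j.\]
In particular, the $\bY_j$ converge uniformly to a continuous path $\bX$. Now fix $n$ and a partition of $[0,1]$. The path $\bY_n$ is within distance $\rho_j$ of $\bY_{\min(j,n)}$, whose length is at most $2^{jk}\rho_j$. So all the increments of $\bY_n$ over the partition are at most $3\rho_0$, and at most $2^{jk}$ of them exceed $3\rho_j$. The sum of their $q$-th powers is therefore at most
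\[\sum_{j\geq0}2^{(j+1)k}(3\rho_j)^q,\]
which is independent of $n$ and is finite if $q(1-\alpha)>k$. As $\alpha$ is arbitrary, $\bX$ is almost surely a geometric $q$-rough path for every $q\in(k,k+1)$. The vector $Y_j(t)$ is distributed as $x+2^{-j}\Pi\xi_j$ with $x$ of law $\mu_t$, so $\Pi\bX(t)$ has law $\mu_t$.

It remains to prove \eqref{eq:current}. The integrals $I_j=\int_s^t\omega(Y_j)\cdot v_j\,d\tau$ converge almost surely to $\int_s^t\omega\,d\bX$. In view of \eqref{eq:v3}, it suffices to show that they converge in $L^1$. Using $\partial_i\omega_w=\omega_{iw}$ and the equation for $g_j$, and summing over the letter $i$, we find
\[\frac d{d\tau}Q(Y_j,g_j)=\sum_{1\leq|u|\leq k}\omega_{iu}v_j^ig_j^u-\sum_{0\leq|u|<k}\omega_{iu}v_j^ig_j^u+\sum_{0\leq|u|<k}\omega_{ui}g_j^uv_{j+1}^i,\]
with all coefficients evaluated at $Y_j$. The first two sums cancel except for the terms with $|u|=0$ or $|u|=k$, and the third is evaluated by \eqref{eq:taylor}. Thus
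\[\frac d{d\tau}Q(Y_j,g_j)=\omega(Y_{j+1})\cdot v_{j+1}-\omega(Y_j)\cdot v_j+O\big(\|g_j\|^k(|v_j|+|v_{j+1}|)\big).\]
At each fixed time, $\E|Q(Y_j,g_j)|\leq C2^{-j}$. Since $\|g_j\|=2^{-j}\theta_j$, we conclude from \eqref{eq:v1} that
\[\E|I_{j+1}-I_j|\leq C2^{-j}+C2^{-jk}2^{j(k-1)}\leq C2^{-j}.\]
As $I_0$ is integrable, this completes the proof.
\end{proof}

In case (a), the field of Lemma \ref{lem:velocity} is the one given by Theorem \ref{thm:identity}. In case (b), that recipe produces a flux on sequences whose limit lies in a set of no mass. We repair this by moving the tail of each sequence to a nearby point that is typical for $\mu_t$. The move is made one coordinate at a time, so that the limit of the sequence is typical whenever any coordinate is moving.

\begin{proof}[Proof of Lemma \ref{lem:velocity}]
\emph{Step 1: curves through typical points.} We attach to $(t,x)$ a random 2-Lipschitz curve $c\colon[0,1]\to\R^d$ with $c(0)=x$. It is independent of $\xi$, its law is Borel in $(t,x)$, and for almost every $t$ it has this property:
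\begin{equation}\label{eq:typical}
\parbox{0.8\textwidth}{if $\mu_t(Z)=0$, then for $\sum_w|\sigma^w_t|$-almost every $x$, almost surely $c(r)\notin Z$ for all dyadic $r\in(0,1]$.}
\end{equation}
In case (a), take $c\equiv x$. In case (b), only points $x\in P$ and times with $\supp\mu_t=P$ matter. Give $P$ its intrinsic distance and fix a Borel choice of midpoints. Draw $c(1)$ from $\mu_t$ conditioned on the ball of radius $1$ around $x$. For $n\geq1$ and $r$ an odd multiple of $2^{-n}$, draw $c(r)$ from $\mu_t$ conditioned on the ball of radius $4^{-n}$ around the midpoint of $c(r-2^{-n})$ and $c(r+2^{-n})$. All these balls have positive measure. The largest distance $\Delta_n$ between consecutive points at stage $n$ satisfies $\Delta_0\leq1$ and $\Delta_n\leq\frac12\Delta_{n-1}+4^{-n}$, so $\Delta_n\leq2^{1-n}$. Thus $c$ extends to a 2-Lipschitz curve, and \eqref{eq:typical} holds by construction.

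Let $\bc$ be the horizontal lift of $c$ that starts at $\bx=\exp x$. We apply $\bc$ to sequences in $[0,1]$ term by term.

\emph{Step 2: a telescoping identity.} Let $\lfloor r\rfloor_l\leq r\leq\lceil r\rceil_l$ be the multiples of $2^{-l}$ closest to $r$ on each side, and define the sequences
\[\beta(r)=(\lfloor r\rfloor_0,\lfloor r\rfloor_1,\dots),\qquad\beta^l(r)=(\lfloor r\rfloor_0,\dots,\lfloor r\rfloor_{l-1},r,\lceil r\rceil_l,\lceil r\rceil_l,\dots).\]
If $\Psi$ is a Lipschitz function of $r_0,\dots,r_n$ and $0\leq r'<r''<1$, then
\begin{equation}\label{eq:staircase}
 \Psi(\beta(r''))-\Psi(\beta(r'))=\sum_l\int_{\lfloor r'\rfloor_l}^{\lfloor r''\rfloor_l}\frac{\partial\Psi}{\partial r_l}(\beta^l(r))\,dr.
\end{equation}
Indeed, $\Psi\circ\beta$ is a right-continuous step function. At an odd multiple $\bar r$ of $2^{-m}$, the coordinate $l$ of $\beta$ jumps from $\bar r-2^{-l}$ to $\bar r$ if $l\geq m$, and it does not jump if $l<m$. Carry out these changes one at a time, in the order $l=n,n-1,\dots,m$. While coordinate $l$ passes through $r\in(\bar r-2^{-l},\bar r)$, the first $n+1$ coordinates are those of $\beta^l(r)$. Summing over $\bar r\in(r',r'']$ gives \eqref{eq:staircase}.

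Put $b_j=2^{-2j-1}$ and
\[z^j=\bc(\beta(b_j)),\qquad z^{l,r}=\bc(\beta^l(r)),\qquad I_{j,l}=(\lfloor b_{j+1}\rfloor_l,\lfloor b_j\rfloor_l].\]
The entries of $z^j$ with index at most $2j$ equal $\bx$. The interval $I_{j,l}$ has length at most $b_j$, and it is empty unless $2j<l$.

Let $F$ be as in the statement, regarded as a tame function on $G^\N$ through $\kappa$, and let $f$ and $\Phi$ be as in Section \ref{sec:general}. For large $j$ we have $D^w_j\Phi(z^j)=\partial_wf(\bx)$, so
\[\partial_wf(\bx)=\sum_l(D^w_l-D^w_{l-1})\Phi(z^l)-\sum_j\big(D^w_j\Phi(z^j)-D^w_j\Phi(z^{j+1})\big).\]
We rewrite the first sum by \eqref{eq:H}. In the second we apply \eqref{eq:staircase} to $\Psi=(D^w_j\Phi)\circ\bc$, and then \eqref{eq:K}. Taking also the expectation over $c$, we obtain
\begin{multline}\label{eq:moved}
 \partial_wf(\bx)=\sum_l\E\Big[\nabla_lF(z^l\star\xi)\cdot H^w_l\\
 -\sum_{2j<l}\int_{I_{j,l}}\nabla_lF(z^{l,r}\star\xi)\cdot\sum_i\dot c^i(r)R_i(\xi_l)K^w_j\,dr\Big].
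\end{multline}
Only finitely many terms are nonzero.

\emph{Step 3: the velocity.} Given a bounded Borel map $\Xi\colon[0,1]\times\Omega\to\R^d$, replace $\nabla_lF$ by $\Xi(t,\kappa(\cdot))$ in the $l$-th term of \eqref{eq:moved}, integrate against $d\sigma^w_t(x)\,dt$, and sum over $w$. The result is $\int\Xi\cdot dU_l$ for a vector measure $U_l$ on $[0,1]\times\Omega$, and $|U_l|$ is dominated by the same expression with absolute values.

In each of the sequences $\beta(r)$ and $\beta^l(r)$, the entries with indices $n$ and $n+1$ differ by at most $2^{-n}$. So at the points $z^l\star\xi$ and $z^{l,r}\star\xi$ we have $\theta_n\leq2+\|\xi_n\|+\|\xi_{n+1}\|$ for every $n$. By H\"older's inequality and the bounds on $H^w_l$ and $K^w_j$,
\begin{equation}\label{eq:Ubound}
 \int(1+\theta_{l-1}+\theta_l)^p\,d|U_l|\leq C_p\Big(2^{l(k-1)}+\sum_{2j<l}b_j2^{jk}\Big)\leq C_p2^{l(k-1)}.
\end{equation}

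We claim that $U_l$ is absolutely continuous with respect to $d\hat\mu_t\,dt$. Let $\mathcal Z$ be a Borel null set, with sections $\mathcal Z_t\subseteq\Omega$. For almost every $t$, the set $Z=\{x':\Gamma_{x'}(\mathcal Z_t)>0\}$ is $\mu_t$-null. Let $z$ be one of the sequences $z^l$ or $z^{l,r}$, $r>0$. It is eventually equal to $\bc(\bar r)$ for a dyadic $\bar r>0$. Given $c$, the laws of $z\star\xi$ and $\bc(\bar r)\star\xi$ are product measures that differ in finitely many factors, and each factor has a positive density. These laws are therefore equivalent, so the law of $\kappa(z\star\xi)$ is equivalent to $\Gamma_{c(\bar r)}$. By \eqref{eq:typical}, for $\sum_w|\sigma_t^w|$-almost every $x$ and almost every $c$, it gives no mass to $\mathcal Z_t$. Hence $|U_l|(\mathcal Z)=0$, as claimed.

Let $v_l$ be the density of $U_l$. Then \eqref{eq:v1} is \eqref{eq:Ubound}. The function $f$ depends only on $x=\Pi\bx$ and is bounded together with its derivatives, so by truncation it can be used in \eqref{eq:continuity}. Since $\int F\,d\hat\mu_t=\int f\,d\mu_t$ and $\langle J_t,df\rangle=\sum_w\int\partial_wf\,d\sigma_t^w$, formula \eqref{eq:moved} gives \eqref{eq:v2}.

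\emph{Step 4: the mean current.} Take $\Xi=\chi_{[s,t]}\,\omega(\Pi y_l)$ in the definition of $U_l$. Evaluated at $z\star\xi$, it depends on $\xi$ only through $\xi_l$. The terms that contain $K^w_j$ have zero expectation, because $K^w_j$ is centered and independent of $(c,\xi_l)$. For the same reason, only the term $\ell=(l,\dots,l)$ of $H^w_l$ contributes. The $l$-th entry of $z^l$ is $\bx$, so, with $\varepsilon=2^{-l}$, what is integrated against $d\sigma^w_\tau(x)\,d\tau$ is
\[\varepsilon^{1-|w|}\,\E\big[\omega(x+\varepsilon\Pi\xi_l)\cdot R_w(\xi_l)\big].\]
Let $\phi=Q(x,\cdot)$. By \eqref{eq:taylor} and Lemma \ref{lem:parts}, this quantity equals $\partial_w\phi_\varepsilon(\mathbf 1)+O(\varepsilon^{k+1-|w|})$. Now $\phi_\varepsilon(y)$ is a polynomial in $(y,\varepsilon)$, with coefficients bounded uniformly in $x$, that reduces to $\phi(y)$ at $\varepsilon=0$. By \eqref{eq:taylor} again, the quantity is $\omega_w(x)+O(\varepsilon)$, uniformly in $x$. This proves \eqref{eq:v3}.
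\end{proof}

\paragraph{Remarks and examples.}
Let us compare our construction with the direction of the flow proposed in \cite[Section 3.3]{rz}, which is a family of smooth fields $v^\varepsilon$, each solving a mollified continuity equation. In the setting of Theorem \ref{thm:superposition}, let $\varepsilon=2^{-j}$, let $\psi_\varepsilon$ be the density of $\varepsilon\xi_0$, and let $J_t$ be the flux with $\sigma^w_t=a^w\mu_t$. Then $Y_j(t)$ has density $\mu_t*\psi_\varepsilon$, and \eqref{eq:defH} and Lemma \ref{lem:parts} give
\[\E\big[\dot Y_j(t)\,\big|\,Y_j(t)=y\big]=\frac{J_t*\psi_\varepsilon}{\mu_t*\psi_\varepsilon}(y),\]
which is such a field $v^\varepsilon$. So these fields are the conditional means of the components of a single vector field, and it is the coupling between scales that makes the trajectories converge.

\begin{example}\label{ex:smirnov}
\emph{Divergence-free distributions are superpositions of rough paths.} Let $J$ be a compactly supported vector distribution of order $k-1$ with $\divergence J=0$, and let $\mu$ be any probability with support $\R^d$. Theorem \ref{thm:rough}, with $\mu_t=\mu$ and $J_t=J$, gives a random rough path, distributed according to $\mu$ at all times, such that $\langle J,\omega\rangle=\E\int_0^1\omega\,d\bX$ for all $\omega$. This is a counterpart for distributions of Smirnov's representation of divergence-free measures \cite{smirnov}. The measure $\mu$ may be concentrated on the rational points. The path is then at a rational point at almost every time, so it cannot be absolutely continuous unless it is constant, even if $J$ is smooth.
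\end{example}

\begin{example}\label{ex:gap}
\emph{Some hypothesis like (a) or (b) is necessary.} The family $\mu_t=(1-t)\delta_0+t\delta_1$ on $\R$ satisfies \eqref{eq:continuity} with $J_t=\chi_{[0,1]}dx$, but a continuous path in $\{0,1\}$ is constant. On the other hand, if a family on a compact, connected manifold is weakly $C^1$, with no condition on its supports, then Corollary \ref{cor:weak} applies to $(1-\varepsilon)\mu_t+\varepsilon\nu$ for any $0<\varepsilon<1$ and any fixed probability $\nu$ of full support.
\end{example}

\begin{rmk}\label{rmk:criterion}
It is stated in \cite[Section 3.1]{rz} that a distribution $\eta$ is the one-sided derivative of a family of positive measures starting at $\mu$ as soon as $\langle\eta,f\rangle\geq0$ for all nonnegative $f\in C_c^\infty$ that vanish on $\supp\mu$. This can fail for irregular supports.

In $\R^2$, let $p_m=(2^{-m},0)$ for $m\geq1$, and let the support of $\mu$ consist of the origin and the disjoint arcs $\{p_m+(s,|s|^{2m+1}):|s|\leq2^{-m-3}\}$. Put $\langle\eta,f\rangle=-\sum_m2^{-m}\partial_2^2f(p_m)$. If $f\geq0$ is smooth and vanishes on the arcs, then so does $\partial_2f$. It follows that $\partial_2^2f(p_m)=0$, for otherwise $|s|^{2m+1}$ would be smooth by the implicit function theorem. So $\eta$ satisfies the condition.

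Suppose that $\eta$ is the derivative of a family $(\mu_t)_{t\geq0}$ of positive measures with $\mu_0=\mu$, and let $\eta_i=i(\mu_{1/i}-\mu)$. By the Banach--Steinhaus theorem, there is $n\geq2$ such that the $\eta_i$ are uniformly bounded with respect to the $C^n$ norm on test functions supported in the closed unit disc. Hence $\langle\eta_i,f\rangle\to\langle\eta,f\rangle$ for all $C^n$ functions $f$ supported in the open disc. Take $2m\geq n$ and
\[f(x_1,x_2)=\zeta(x_1,x_2)\,\big(x_2-|x_1-2^{-m}|^{2m+1}\big)^2,\]
where $\zeta\geq0$ is a smooth cutoff with small support, equal to $1$ near $p_m$. This $f$ is $C^n$, nonnegative, and zero on $\supp\mu$, so $\langle\eta_i,f\rangle\geq0$. But $\langle\eta,f\rangle=-2^{1-m}$, a contradiction.

On a compact manifold $P$, the correct condition is that, for some finite $n$ at least the order of $\eta$, the inequality hold for all nonnegative $C^n$ functions that vanish on $\supp\mu$. The argument just given proves necessity. Sufficiency follows from the criterion for normed spaces in \cite[Section 2]{rz}, applied to the cone of positive measures in the Sobolev space $H^{-s}(P)$ with $s>n+\frac12\dim P$, whose dual is contained in $C^n(P)$.
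\end{rmk}

\end{document}
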